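# Nesterov inertia in the forward-backward penalty algorithm: acceleration and a sharp stability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Staudigl and Peypouquet introduced an inertial forward-backward algorithm with exterior penalization and Tikhonov regularization, with inertia below $1/3$. We ask whether the inertia can tend to one, as in Nesterov's method, although the forward operator is only monotone and $L$-Lipschitz. It can, provided the set-valued operator and the penalties derive from convex functions. Let $(t_{n-1}-1)/t_n$ be the inertia, $\lambda_n$ the step size and $\varepsilon_n$ the Tikhonov parameter. For regular schedules with $t_n\to\infty$ and $\sum\lambda_nt_n\varepsilon_n=\infty$, the equation $L^2\lambda_nt_n^2=\varepsilon_n$ separates strong convergence to the least-norm solution from unbounded iterates. A single schedule gives strong convergence, with feasibility rate $o(n^{-2})$ in the last iterate, for all penalties with Hölderian growth. Neither bounded inertia nor a forward step at the current iterate can achieve this.

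## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space. We study the constrained inclusion
$$0\in\Phi x:=\mathsf Ax+\mathsf Dx+\mathsf N_{\mathcal C}(x),\tag{P}$$
in which $\mathcal C$ is accessed only through a penalty function, following Attouch and Czarnecki [2].

> **Standing Hypothesis.**
> - (SH1) $\mathsf A=\partial g$ with $g\in\Gamma_0(\mathcal H)$.
> - (SH2) $\mathsf D:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz, with $L>0$.
> - (SH3) $\mathcal C=\Psi^{-1}(0)$, where $\Psi=\Psi_1+\Psi_2$ and $\Psi_1,\Psi_2\in\Gamma_0(\mathcal H)$ are nonnegative. The function $\Psi_1$ has a $\frac1\mu$-Lipschitz gradient on $\mathcal H$, with $0<\mu<\infty$.
> - (SH4) $\Phi$ is maximally monotone and $\mathcal S:=\operatorname{zer}\Phi\ne\emptyset$.

Here $\Gamma_0(\mathcal H)$ is the set of proper, convex, lower semicontinuous functions. We write $u^*$ for the least-norm element of $\mathcal S$. The algorithm of Qu, Staudigl and Peypouquet [17] then reads
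$$\begin{cases}y_n=x_n+\alpha_n(x_n-x_{n-1}),\\ x_{n+1}=\operatorname{prox}_{\lambda_n(g+\beta_n\Psi_2)}\big(y_n-\lambda_n(\mathsf Dy_n+\beta_n\nabla\Psi_1(y_n)+\varepsilon_ny_n)\big).\end{cases}\tag{IFBT}$$
The theory in [17] allows more general $\mathsf A$ and penalties, but in all its examples and experiments they are subdifferentials.

### 1.1 Motivating examples

**Example 1.1 (Equilibria over a set of minimizers).** Let $\mathcal C$ be the set of minimizers of a smooth convex loss $f$, and let $\Psi=f-\min f$. The algorithm does not need the value $\min f$. When $\mathsf D$ comes from a bilinear saddle function, it is neither a gradient nor cocoercive. One would like to find an equilibrium in $\mathcal C$ while decreasing $f$ at Nesterov's rate.

**Example 1.2 (Games with shared constraints).** Let $\mathsf D$ be the pseudo-gradient of a monotone game. Let $\Psi_2$ be the indicator of the private constraints, and let $\Psi_1(x)=\frac12\operatorname{dist}(Tx,\mathcal K)^2$ penalize a linear coupling constraint $Tx\in\mathcal K$. Then $\Psi(x_n)$ measures the violation of this constraint by the current strategy profile.

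### 1.2 Related work and contribution

The explicit treatment of $\beta_n\nabla\Psi_1$ forces steps of order $1/\beta_n$. Nesterov's extrapolation is the usual remedy for such stiffness. The scheme (IFBT) has the right form for it because, unlike the scheme of Boţ and Nguyen [9], it takes the forward step at $y_n$. Yet [17] requires $\sup\alpha_n<1/3$, and its admissible step shrinks to zero at that bound. Its experiments truncate a Nesterov-type coefficient at $0.3$, and it leaves the quantitative effect of inertia open.

We ask what happens without the truncation: *how fast may $\alpha_n$ tend to one, and what is gained?* Write $\alpha_n=(t_{n-1}-1)/t_n$. Under a regularity assumption on the parameters and a condition of Attouch–Czarnecki type, we prove the following.

1. Without Tikhonov regularization, the classical condition $(\lambda_n)\in\ell^2\setminus\ell^1$ becomes $\sum\lambda_nt_n=\infty$, $\sum\lambda_n^2t_n^3<\infty$. It gives bounded iterates and weak ergodic convergence (Theorem 2.7). It is also necessary when $t_n\to\infty$.
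2. If $t_n\to\infty$ and $\sum\lambda_nt_n\varepsilon_n=\infty$, the iterates converge strongly to $u^*$ when $\limsup L^2\lambda_nt_n^2/\varepsilon_n<1$ (Theorem 3.2). They can be unbounded when the lower limit exceeds $1$ (Theorem 4.1). For the fastest penalty growth that we allow, our sufficient condition has a smaller constant.
3. With $\alpha_n=\frac{n-1}{n+a-1}$, $a>3$, and a schedule depending only on $\mu$, we have $x_n\to u^*$ and $\Psi(x_n)=o(n^{-2})$ for every penalty with Hölderian growth (Corollary 4.3).
4. On the same class, bounded inertia guarantees no rate $O(n^{-s})$ with $s>1$. If $\alpha_n\to1$ and the forward step is taken at $x_n$, even convergence fails (Propositions 4.5 and 4.6).

The closest rate results concern gradients $\mathsf D$. Merchav, Sabach and Teboulle [13] and Boţ, Chenchene, Csetnek and Hulett [7] accelerate diagonal methods for simple bilevel optimization, and [7] obtains the rate $o(n^{-2})$ with weak convergence. Shehu [18] obtains this rate with strong convergence when the upper level is the squared distance to a point. For monotone operators at both levels, [8] uses a different, reflected scheme. It proves residual rates and weak convergence of averages, under summability and boundedness assumptions. Attouch and Peypouquet [5] let the inertia tend to one for a general monotone operator, after replacing it by Yosida approximations of growing index. To our knowledge, the rate $o(n^{-2})$ together with convergence was not known for a merely monotone upper level.

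Non-conservative fields are known to destabilize Nesterov's dynamics [14]. Attouch and Maingé [3] proved convergence for $\ddot x+\gamma\dot x+\nabla\phi(x)+Bx=0$ when $B$ is $c$-cocoercive and $c\gamma^2>1$, and showed sharpness with a planar rotation. Freezing our parameters and taking $c=\varepsilon/(L+\varepsilon)^2$, $\gamma^2=1/(\lambda t^2)$ predicts our threshold. Here, however, the cocoercivity vanishes and the potential is nonsmooth and blows up.

We borrow three tools. The description of general inertia by $(t_n)$ is from [1]. The one-parameter family of energies, and the comparison of two of its members, follow [4, 7]. The observation that a monotone Tikhonov parameter needs no slow-decay condition goes back to [10].

Section 2 contains the energy estimate and weak convergence. Section 3 proves strong convergence. Section 4 treats sharpness and the choice of parameters.

## 2 Energy Estimates and Weak Convergence

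### 2.1 Preliminaries

We call $p$ a *multiplier* of $u\in\mathcal S$ if $p\in\mathsf N_{\mathcal C}(u)$ and $-p-\mathsf Du\in\partial g(u)$. With $\sigma_{\mathcal C}$ the support function of $\mathcal C$, set
$$\Gamma_p(\beta):=\beta\big[\Psi^*(p/\beta)-\sigma_{\mathcal C}(p/\beta)\big]=\sup_x\{\langle p,x-u\rangle-\beta\Psi(x)\}\in[0,\infty].$$
This function is nonincreasing in $\beta>0$. We say that $\Psi$ has *Hölderian growth* if, for some $c>0$ and $\rho>1$,
$$\Psi\ge c\min\{\operatorname{dist}(\cdot,\mathcal C),\operatorname{dist}(\cdot,\mathcal C)^\rho\}.$$
Since $\langle p,x-u\rangle\le\|p\|\operatorname{dist}(x,\mathcal C)$, this implies
$$\Gamma_p(\beta)=O(\beta^{-1/(\rho-1)})\qquad(\beta\to\infty).\tag{2.1}$$
The letter $M$ denotes constants independent of $n$. The next two lemmas are standard.

**Lemma 2.1.** *Let $\delta_n\ge0$ be summable.*

(i) *If $\xi_n,b_n\ge0$ and $\xi_{n+1}+b_n\le(1+\delta_n)\xi_n+\delta_n$, then $(\xi_n)$ converges and $\sum b_n<\infty$.*

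(ii) *If real sequences satisfy $\xi_{n+1}\le(1-\nu_n)\xi_n+\nu_nb_n+\delta_n$, with $\nu_n\in[0,1]$ and $\sum\nu_n=\infty$, then $\limsup\xi_n\le\limsup b_n$.*

**Lemma 2.2 (Opial–Passty [15]).** *Let $h_n>0$, $\sum h_n=\infty$ and $\bar x_n=\sum_{k\le n}h_kx_k/\sum_{k\le n}h_k$. Suppose that $\lim\|x_n-u\|$ exists for every $u\in\mathcal S$ and that all weak cluster points of $(\bar x_n)$ lie in $\mathcal S$. Then $(\bar x_n)$ converges weakly to a point of $\mathcal S$.*

### 2.2 The parameters of the method

Let $x_0,x_1\in\mathcal H$ be arbitrary. Let $\lambda_n,\beta_n>0$ and $t_n\ge1$, and put
$$\alpha_n=\frac{t_{n-1}-1}{t_n},\qquad h_n:=\lambda_nt_n,\qquad\omega_n:=\lambda_nt_n^2.$$
Any sequence with $0\le\alpha_n\le\alpha<1$ arises from a bounded $(t_n)$, namely $t_n=1+\alpha_{n+1}+\alpha_{n+1}\alpha_{n+2}+\cdots$. We speak of *bounded inertia* when $(t_n)$ is bounded.

**Assumption 1.**

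(i) $(\beta_n)$ is nondecreasing and unbounded, $(\varepsilon_n)$ is nonincreasing with limit $0$, and $\limsup\lambda_n\beta_n<\mu$.

(ii) $\omega_{n-1}/\omega_n=1+o(1/t_n)$.

(iii) $\Theta:=\limsup t_n(1-\beta_{n-1}/\beta_n)<1$.

The bound on $\lambda_n\beta_n$ does not depend on the inertia. For power laws with $t_n=o(n)$, conditions (ii) and (iii) hold with $\Theta=0$.

**Lemma 2.3.** *Under Assumption 1, $\sum1/t_n=\infty$. Moreover, if $\nu_n>0$, $\nu_{n-1}/\nu_n=1+o(1/t_n)$ and $\sum\nu_n^2/t_n<\infty$, then $\nu_n\to0$.*

*Proof.* Since $\prod\beta_{n-1}/\beta_n=0$, the series $\sum(1-\beta_{n-1}/\beta_n)$ diverges. Its terms are eventually at most $1/t_n$. Next, $|\nu_n^2-\nu_{n-1}^2|=o(\nu_n^2/t_n)$ is summable, so $(\nu_n)$ converges. The limit is zero because $\sum1/t_n=\infty$. ∎

### 2.3 Basic estimates for the iterates

Assumption 1 is in force in this subsection. Fix $q<1$ with $\lambda_n\beta_n\le q\mu$ for large $n$. Fix also $\eta\in(0,1)$ and $\kappa>1$ with $\kappa\Theta<1$. Define
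$$m_n:=(t_{n-1}-1)(x_n-x_{n-1}),\qquad z_n:=x_n+m_n,$$
so that $y_n=x_n+m_n/t_n$ lies between $x_n$ and $z_n$. For $u\in\mathcal C\cap\operatorname{dom}g$ and $n\ge2$, let
$$\begin{aligned}G_u(x)&:=g(x)-g(u)+\langle\mathsf Du,x-u\rangle,\\ F_n(u)&:=\omega_{n-1}\big[G_u(x_n)+\beta_{n-1}\Psi(x_n)\big],\\ E_n(u)&:=\kappa F_n(u)+\tfrac12\|z_n-u\|^2+\tfrac{\kappa-1}2\|m_n\|^2.\end{aligned}$$
The last two quantities are finite. Finally, set
$$a_n:=h_n+\kappa(\omega_{n-1}-\omega_n),\qquad K_n:=\frac1{1-\eta}\left[\frac{\kappa^2}{4(\kappa-1)}\cdot\frac{t_n}{t_n-\frac12}+\frac1{2\kappa(1-q)t_n^3}\right].$$
Assumption 1(ii) gives $a_n/h_n\to1$. The sequence $(K_n)$ is bounded.

**Lemma 2.4.** *There is $c_0\in(0,1]$ such that, for all large $n$ and all $u\in\mathcal C\cap\operatorname{dom}g$,*
$$E_{n+1}(u)-E_n(u)+a_nG_u(x_n)+c_0h_n\beta_n\Psi(x_n)+\frac{c_0}{t_n}\|m_n\|^2\le R_n(u),\tag{2.2}$$
*where*
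$$R_n(u):=h_n\varepsilon_n\langle y_n,u-y_n\rangle+K_nh_n\omega_n\|\mathsf Dy_n-\mathsf Du+\varepsilon_ny_n\|^2.$$

*Proof.* We drop the index $n$ from the parameters. Put
$$v=x_{n+1}-x_n,\quad d=x_{n+1}-y_n,\quad e=\mathsf Dy_n-\mathsf Du+\varepsilon y_n,\quad f=G_u+\beta\Psi.$$
Then $f(u)=0$, and
$$z_{n+1}-z_n=td=tv-m_n,\qquad m_{n+1}=(t-1)v.\tag{2.3}$$
The vector $-d/\lambda-\mathsf Dy_n-\varepsilon y_n-\beta\nabla\Psi_1(y_n)$ is a subgradient of $g+\beta\Psi_2$ at $x_{n+1}$. Convexity and the descent lemma give, for every $\xi$,
$$\Psi_1(x_{n+1})-\Psi_1(\xi)\le\langle\nabla\Psi_1(y_n),x_{n+1}-\xi\rangle+\tfrac1{2\mu}\|d\|^2.$$
Therefore
$$\lambda\big(f(x_{n+1})-f(\xi)\big)\le-\langle d+\lambda e,x_{n+1}-\xi\rangle+\tfrac q2\|d\|^2.$$
Take $\xi=u$ with weight $t$ and $\xi=x_n$ with weight $\kappa t^2-t>0$. The sum is
$$\kappa\omega f(x_{n+1})-(\kappa\omega-h)f(x_n)\le-\langle d+\lambda e,W\rangle+\tfrac{\kappa q}2t^2\|d\|^2,\tag{2.4}$$
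where
$$W=t(z_{n+1}-u)+(\kappa-1)t^2v=t(y_n-u)+td+(\kappa t^2-t)v.$$

Let $Q_n=E_n(u)-\kappa F_n(u)$. By (2.3),
$$\begin{aligned}2\langle td,z_{n+1}-u\rangle&=\|z_{n+1}-u\|^2-\|z_n-u\|^2+t^2\|d\|^2,\\2\langle td,tv\rangle&=\|m_{n+1}\|^2-\|m_n\|^2+(2t-1)\|v\|^2+t^2\|d\|^2.\end{aligned}$$
The first expression for $W$ thus yields $-\langle d,W\rangle+\frac{\kappa q}2t^2\|d\|^2=Q_n-Q_{n+1}-P$, with
$$P:=\tfrac{\kappa(1-q)}2t^2\|d\|^2+(\kappa-1)(t-\tfrac12)\|v\|^2.$$
The second expression, the monotonicity of $\mathsf D$ and Young's inequality yield
$$-\lambda\langle e,W\rangle\le h\varepsilon\langle y_n,u-y_n\rangle+h\|e\|\|d\|+\kappa\omega\|e\|\|v\|\le R_n(u)+(1-\eta)P.$$
Substituting in (2.4), we obtain
$$E_{n+1}(u)-E_n(u)+a_nG_u(x_n)+b_n\Psi(x_n)+\eta P\le R_n(u),$$
where $b_n=a_n\beta_n-\kappa\omega_{n-1}(\beta_n-\beta_{n-1})$. Assumption 1 gives $\liminf b_n/(h_n\beta_n)\ge1-\kappa\Theta>0$. Finally, (2.3) gives $\|m_n\|^2/t\le2t(\|v\|^2+\|d\|^2)\le MP$. ∎

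**Proposition 2.5.** *Let $u\in\mathcal S$ have a multiplier $p$ with $\Gamma_p\not\equiv\infty$, and suppose $\omega_n\to0$. Put $N_n:=|G_u(x_n)|+\beta_n\Psi(x_n)$. For large $n$,*
$$E_{n+1}(u)-E_n(u)+\frac{c_0}2h_nN_n+\frac{c_0}{t_n}\|m_n\|^2\le R_n(u)+4h_n\Gamma_p(c_0\beta_n/8),\tag{2.5}$$
$$F_n(u)\ge\tfrac12\omega_{n-1}\beta_{n-1}\Psi(x_n)-o(1),\tag{2.6}$$
$$1+\|x_n-u\|^2+\|y_n-u\|^2+\|m_n\|^2\le M(E_n(u)+1).\tag{2.7}$$

*Proof.* For all $\beta>0$, the subgradient inequality gives
$$G_u(x_n)\ge-\langle p,x_n-u\rangle\ge-\Gamma_p(\beta)-\beta\Psi(x_n).$$
Use this with $\beta=c_0\beta_n/8$ to bound the negative part of $G_u(x_n)$. Since $h_n/2\le a_n\le2h_n$ eventually,
$$a_nG_u(x_n)\ge\tfrac12h_n|G_u(x_n)|-4h_n\Gamma_p(c_0\beta_n/8)-\tfrac{c_0}2h_n\beta_n\Psi(x_n).$$
Thus (2.2) implies (2.5). The choice $\beta=\beta_{n-1}/2$ gives (2.6), because $\Gamma_p(\beta_{n-1}/2)$ is eventually bounded. Inequality (2.7) follows from (2.6) and the definition of $E_n(u)$. ∎

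The next estimate applies to every point of the graph of $\Phi$, with no condition on its normal component.

**Proposition 2.6.** *Suppose that $\omega_n\to0$ and that $(x_n)$, $(m_n)$ and $(E_n(u^*))$ are bounded. Then $(E_n(u))$ is bounded for every $u\in\mathcal C\cap\operatorname{dom}g$. For every $(u,w)\in\operatorname{graph}\Phi$,*
$$h_n\langle w,x_n-u\rangle\le E_n(u)-E_{n+1}(u)+o(h_n).\tag{2.8}$$

*Proof.* On $\operatorname{dom}g$, the difference $G_u-G_{u^*}$ is a continuous affine function. This gives the first claim.

Choose $p\in\mathsf N_{\mathcal C}(u)$ with $w-p-\mathsf Du\in\partial g(u)$. Then $G_u(x)\ge\langle w-p,x-u\rangle$. Since $R_n(u)=o(h_n)$ and $a_n\le2h_n$, inequality (2.2) implies
$$a_n\langle w,x_n-u\rangle\le E_n(u)-E_{n+1}(u)+a_n\big[\langle p,x_n-u\rangle-\tfrac{c_0}2\beta_n\Psi(x_n)\big]+o(h_n).$$
Suppose the bracket is at least $c>0$ along a subsequence. Then $\Psi(x_n)\le M/\beta_n\to0$ along it. Any weak cluster point $\bar x$ of this subsequence lies in $\mathcal C$ and satisfies $\langle p,\bar x-u\rangle\ge c$, contradicting $p\in\mathsf N_{\mathcal C}(u)$. Hence the bracket has nonpositive upper limit, and $a_n/h_n\to1$ gives (2.8). ∎

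### 2.4 Weak convergence of the averages

**Assumption 2 (Attouch–Czarnecki condition).** Every $u\in\mathcal S$ has a multiplier $p$ such that, for each $c>0$, a tail of the series $\sum h_n\Gamma_p(c\beta_n)$ converges.

Since $\Gamma_p(c\beta)=c\,\Gamma_{p/c}(\beta)$, this is the usual condition on the ray through $p$, with $h_n$ in place of $\lambda_n$.

**Theorem 2.7.** *Let Assumptions 1 and 2 hold, and suppose*
$$\sum\lambda_nt_n=\infty,\qquad\sum\lambda_n^2t_n^3<\infty,\qquad\sum\lambda_nt_n\varepsilon_n<\infty.$$
*Then $\lim\|x_n-u\|$ exists for every $u\in\mathcal S$, and the averages $\bar x_n$ with weights $h_n$ converge weakly to a point of $\mathcal S$. Moreover,*
$$\lambda_n\beta_nt_n^2\,\Psi(x_{n+1})\to0,\qquad(t_n-1)\|x_{n+1}-x_n\|\to0.\tag{2.9}$$

*Proof.* We have $\lambda_n^2t_n^3=h_n\omega_n=\omega_n^2/t_n$, so $\omega_n\to0$ by Lemma 2.3. Fix $u\in\mathcal S$. By (2.7),
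$$R_n(u)\le Mh_n(\varepsilon_n+\omega_n)(E_n(u)+1).$$
Apply Lemma 2.1(i) to (2.5), with $\xi_n=E_n(u)+1$. It shows that $E_n(u)$ converges and that
$$\sum\big(h_nN_n+\|m_n\|^2/t_n\big)<\infty.$$

The energy is affine in $\kappa$, with slope $U_n:=F_n(u)+\frac12\|m_n\|^2$. Using two admissible values of $\kappa$, we see that $U_n$ converges. Eventually $|U_n|/t_n\le2h_nN_n+\|m_n\|^2/t_n$, which is summable. As $\sum1/t_n=\infty$, we get $U_n\to0$. By (2.6), this gives $m_n\to0$, $F_n(u)\to0$ and (2.9). Consequently $\frac12\|x_n-u\|^2$ converges to $\lim E_n(u)$.

Now sum (2.8) and divide by $\sum_{k\le n}h_k$. Every weak cluster point $\bar x$ of $(\bar x_n)$ satisfies $\langle w,\bar x-u\rangle\le0$ for all $(u,w)\in\operatorname{graph}\Phi$. By maximality $\bar x\in\mathcal S$, and Lemma 2.2 applies. ∎

**Remark 2.1.** The "decoupled" experiment in [17, Section 4.3] has $\alpha_n=0.3$ eventually, $\lambda_n\beta_n$ constant and below $\mu/2$, $\beta_n\asymp n^{0.8}$, $\varepsilon_n\asymp n^{-0.7}$, and a squared-distance penalty. It lies outside the theory of that paper, but is covered by Theorem 2.7.

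## 3 Central Path and Strong Convergence

### 3.1 The central path

For $s>0$, let $u^s$ be the unique point with $-su^s\in\Phi u^s$. We use the following classical fact; see [6, Theorem 23.44] and [17, Lemma 3.2].

**Lemma 3.1.** *We have $\|u^s\|\le\|u^*\|$, and $u^s\to u^*$ strongly as $s\downarrow0$.*

In [17] the iterates track the moving point $u^{\varepsilon_n}$. We instead freeze $s$, insert $u^s$ in (2.8), and let $s\downarrow0$ at the end. No control of the multipliers along the path is then needed.

### 3.2 Convergence to the least-norm solution

**Assumption 3.** The point $u^*$ has a multiplier $p$ with the following property. For each $c>0$ there is a summable sequence $\delta_n\ge0$ such that $h_n\Gamma_p(c\beta_n)\le o(h_n\varepsilon_n)+\delta_n$ for large $n$.

This follows from Assumption 2. It also holds if $\Gamma_p(c\beta_n)=o(\varepsilon_n)$ for every $c>0$, a condition of the kind used in [16]. Define
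$$\chi(\Theta):=\sup_{\kappa>1,\ \kappa\Theta<1}\frac{4(\kappa-1)}{\kappa^2}=\begin{cases}1,&0\le\Theta\le\frac12,\\4\Theta(1-\Theta),&\frac12<\Theta<1.\end{cases}$$

**Theorem 3.2.** *Let Assumptions 1 and 3 hold, and let $\sum\lambda_nt_n\varepsilon_n=\infty$. Suppose that either $\lambda_nt_n^2=o(\varepsilon_n)$, or*
$$t_n\to\infty\quad\text{and}\quad\limsup_{n\to\infty}\frac{L^2\lambda_nt_n^2}{\varepsilon_n}<\chi(\Theta).$$
*Then $x_n$ and $y_n$ converge strongly to $u^*$, and (2.9) holds.*

*Proof.* In both cases $\varepsilon_n>0$ and $h_n\le\omega_n\to0$. In both cases we can also choose $\kappa$, $\eta$ and $c\in(0,\frac12)$ so that
$$K_nL^2\omega_n\le(1-2c)\varepsilon_n\quad\text{for large }n.$$
Write $E_n=E_n(u^*)$ and $r_n=\|y_n-u^*\|$. All inequalities below are for large $n$.

*Step 1: a contraction inequality.* We have
$$\|\mathsf Dy_n-\mathsf Du^*+\varepsilon_ny_n\|^2\le L^2r_n^2+M\varepsilon_n(1+r_n^2),$$
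$$\langle y_n,u^*-y_n\rangle=-r_n^2+\langle u^*,u^*-x_n\rangle-\langle u^*,m_n\rangle/t_n.$$
By Young's inequality, $h_n\varepsilon_n\|u^*\|\|m_n\|/t_n\le\frac{c_0}{2t_n}\|m_n\|^2+M(h_n\varepsilon_n)^2$. Hence
$$R_n(u^*)\le-ch_n\varepsilon_nr_n^2+h_n\varepsilon_n\big(\langle u^*,u^*-x_n\rangle+o(1)\big)+\frac{c_0}{2t_n}\|m_n\|^2.$$
On the other hand, $E_n\le r_n^2+\frac{\kappa+1}2\|m_n\|^2+\kappa\omega_{n-1}N_n$. Since $h_n\varepsilon_n=o(1/t_n)$ and $\varepsilon_n\omega_{n-1}\to0$,
$$ch_n\varepsilon_nE_n\le ch_n\varepsilon_nr_n^2+\frac{c_0}{2t_n}\|m_n\|^2+\frac{c_0}2h_nN_n.$$
Combining these bounds with (2.5) and Assumption 3, we obtain
$$E_{n+1}\le(1-ch_n\varepsilon_n)E_n+h_n\varepsilon_n\big(\langle u^*,u^*-x_n\rangle+o(1)\big)+\delta_n,\tag{3.1}$$
with $\delta_n\ge0$ summable.

*Step 2: boundedness.* By (2.7), $\langle u^*,u^*-x_n\rangle\le\frac c2E_n+M$. Lemma 2.1(ii) applied to (3.1) bounds $(E_n)$ from above. By (2.7), the sequences $(E_n)$, $(x_n)$ and $(m_n)$ are bounded. Thus Proposition 2.6 applies.

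*Step 3: the linear term.* Fix $s>0$ and put
$$B_n:=\frac1s\Big(E_n(u^s)-\inf_kE_k(u^s)\Big).$$
This sequence is nonnegative and bounded. Inequality (2.8) at $(u^s,-su^s)$ gives
$$h_n\langle u^s,u^s-x_n\rangle\le B_n-B_{n+1}+o(h_n).$$
Let $M_0=2\|u^*\|+\sup_n\|x_n\|$, which does not depend on $s$. By Lemma 3.1,
$$h_n\langle u^*,u^*-x_n\rangle\le B_n-B_{n+1}+h_n\big(M_0\|u^s-u^*\|+o(1)\big).$$
Insert this in (3.1) and use $\varepsilon_{n+1}B_{n+1}\le\varepsilon_nB_{n+1}$. The sequence $H_n:=E_n+\varepsilon_nB_n$ then satisfies
$$H_{n+1}\le(1-ch_n\varepsilon_n)H_n+h_n\varepsilon_n\big(c\varepsilon_nB_n+M_0\|u^s-u^*\|+o(1)\big)+\delta_n.$$
Since $\varepsilon_nB_n\to0$, Lemma 2.1(ii) gives $\limsup E_n\le M_0\|u^s-u^*\|/c$. Letting $s\downarrow0$, we get $\limsup E_n\le0$.

By (2.6), each of $\|z_n-u^*\|$, $\|m_n\|$ and $\omega_{n-1}\beta_{n-1}\Psi(x_n)$ tends to zero. This proves all the claims. ∎

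## 4 Sharpness and Parameter Selection

The hypotheses of our theorems involve only tails of the parameter sequences. The theorems therefore hold when the iteration is started at any index $N$, from any pair $(x_{N-1},x_N)$. Necessity is understood in the same sense below.

### 4.1 Necessity of the conditions

The two test problems of this subsection have $g=\Psi=0$, so Assumptions 2 and 3 hold trivially. Taking a product with another instance makes the constraint nontrivial.

**Theorem 4.1.** *Let Assumption 1 hold, and suppose*
$$t_n\to\infty,\qquad\limsup\frac{\varepsilon_n}{L^2\lambda_nt_n^2}<1,\qquad\sum\lambda_n^2t_n^3=\infty.$$
*Take $\mathcal H=\mathbb C\simeq\mathbb R^2$, $g=\Psi=0$ and $\mathsf Dx=iLx$. For every large $N$, the orbit starting from $x_{N-1}=x_N\ne0$ is unbounded.*

*Proof.* Put $\hat\omega_n=\min\{\omega_n,1\}$. The ratio $\hat\omega_{n-1}/\hat\omega_n$ lies between $1$ and $\omega_{n-1}/\omega_n$, so it equals $1+o(1/t_n)$. We have
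$$\sum\hat\omega_n^2/t_n=\infty.\tag{4.1}$$
Otherwise Lemma 2.3 would give $\hat\omega_n=\omega_n$ eventually, contrary to the last hypothesis. There is also $\varrho\in(0,1)$ with $\varepsilon_n\le\varrho L^2\hat\omega_n$ for large $n$.

Set $\nu_n=2L\hat\omega_n$ and
$$V_n:=\tfrac12|x_n|^2+\operatorname{Re}\big[(1+i\nu_{n-1})\overline{x_n}\,m_n\big].$$
We show that $V_n$ increases. Fix $n$ and abbreviate
$$x=x_n,\quad\theta=\frac1{t_n},\quad r=t_n(x_{n+1}-x_n),\quad\zeta=\lambda_n(\varepsilon_n+iL),\quad\zeta'=\frac\zeta{1-\zeta},\quad\xi=(1+i\nu_{n-1})\zeta'.$$
The recursion is $x_{n+1}=(1-\zeta)y_n$. By (2.3),
$$x_{n+1}=x+\theta r,\qquad m_{n+1}=(1-\theta)r,\qquad m_n=r+t_n\zeta'x+\zeta'r.$$
Substitution gives
$$V_{n+1}-V_n=\theta\big(1-\tfrac\theta2\big)|r|^2-t_n(\operatorname{Re}\xi)|x|^2+(\theta\nu_n+\nu_{n-1}-\nu_n)\operatorname{Im}(\overline xr)-\operatorname{Re}(\xi\overline xr).$$

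Since $\zeta'=(\zeta-|\zeta|^2)/|1-\zeta|^2$ and $\lambda_n\to0$,
$$-t_n\operatorname{Re}\xi\ge\frac{h_n(L\nu_{n-1}-\varepsilon_n)}{|1-\zeta|^2}\ge(2-\varrho+o(1))L^2h_n\hat\omega_n.$$
For the mixed terms, note that $\nu_{n-1}-\nu_n=o(\theta\nu_n)$ and $\theta\nu_n\le2L\sqrt{\lambda_n\hat\omega_n}$. Also $|\xi|=O(\lambda_n)=o(\sqrt{\lambda_n\hat\omega_n})$, because $\lambda_n/\hat\omega_n=\max\{\theta^2,\lambda_n\}\to0$. With $X=L\sqrt{h_n\hat\omega_n}\,|x|$ and $Y=\sqrt\theta\,|r|$, we find
$$V_{n+1}-V_n\ge(2-\varrho+o(1))X^2-(2+o(1))XY+(1+o(1))Y^2.$$
The limiting quadratic form is positive definite, and the $o(1)$ terms depend only on the parameters. Hence there are $c>0$ and $N_0$, independent of the orbit, such that
$$V_{n+1}-V_n\ge c(X^2+Y^2)\qquad(n\ge N_0).\tag{4.2}$$

Let $N\ge N_0$. Then $V_n\ge V_N=\frac12|x_N|^2>0$ for $n\ge N$. Since $V_{n+1}\le M(|x|^2+|r|^2)$ and $h_n\ge\theta\hat\omega_n$, inequality (4.2) gives $V_{n+1}-V_n\ge c'V_N\hat\omega_n^2/t_n$ for some $c'>0$. By (4.1), $V_n\to\infty$.

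Suppose $(x_n)$ were bounded. Then $V_{n+1}\le M(1+|r|)$, so $V_{n+1}\le2M|r|$ eventually. By (4.2),
$$\frac1{V_n}-\frac1{V_{n+1}}\ge\frac{c\theta|r|^2}{V_{n+1}^2}\ge\frac c{4M^2t_n}.$$
This contradicts $\sum1/t_n=\infty$. ∎

If all $\alpha_n$ are positive, this linear recursion is invertible. The orbit is then unbounded for every $(x_0,x_1)$ outside a proper subspace.

**Lemma 4.2.** *Take $\mathcal H=\mathbb R$, $g=\Psi=0$ and $\mathsf D=\ell\operatorname{Id}$ with $\ell\in\{0,L\}$, so that $u^*=0$. If $\sum h_n(\ell+\varepsilon_n)<\infty$, then for large $N$ the orbit starting from $x_{N-1}=x_N=1$ stays in $[\frac12,1]$.*

*Proof.* Choose $N$ with $\sum_{n\ge N}h_n(\ell+\varepsilon_n)\le\frac12$. We have $z_{n+1}=z_n-h_n(\ell+\varepsilon_n)y_n$. The point $y_n$ lies between $x_n$ and $z_n$, and $x_{n+1}$ lies between $x_n$ and $z_{n+1}$. By induction, $x_n$ and $z_n$ belong to $[1-\sum_{k=N}^{n-1}h_k(\ell+\varepsilon_k),\,1]$. ∎

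Suppose Assumption 1 holds and $t_n\to\infty$. For $\varepsilon_n\equiv0$, these two results show that both remaining series conditions of Theorem 2.7 are necessary. In Theorem 3.2, the condition $\sum h_n\varepsilon_n=\infty$ is necessary by Lemma 4.2. Given that condition, Theorem 4.1 applies whenever $\liminf L^2\omega_n/\varepsilon_n>1$. Thus the constant $\chi(\Theta)=1$ is optimal for $\Theta\le\frac12$.

### 4.2 Admissible schedules

**Corollary 4.3 (Nesterov's coefficients).** *Let $\Psi$ have Hölderian growth, with any exponent. Fix $a>3$ and $q\in(0,1)$, and take*
$$\alpha_n=\frac{n-1}{n+a-1},\quad\beta_n=(n+2)^2\log^{2/3}(n+2),\quad\lambda_n=\frac{q\mu}{\beta_n},\quad\varepsilon_n=\log^{-1/3}(n+2).$$
*Then $x_n\to u^*$ strongly, $\Psi(x_n)=o(n^{-2})$ and $\|x_{n+1}-x_n\|=o(n^{-1})$. With $\varepsilon_n\equiv0$ instead, both rates persist and $(\bar x_n)$ converges weakly to a solution.*

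*Proof.* Here $t_n=\frac{n+a-1}{a-1}$, and
$$\Theta=\frac2{a-1},\quad\omega_n\asymp\log^{-2/3}n,\quad\frac{\omega_{n-1}}{\omega_n}=1+O\Big(\frac1{n\log n}\Big),\quad h_n\asymp\frac1{n\log^{2/3}n}.$$
Assumption 1 holds, and (2.1) gives Assumptions 2 and 3. Moreover $\omega_n=o(\varepsilon_n)$, $\sum h_n\varepsilon_n=\infty$ and $\sum h_n\omega_n<\infty$. Apply Theorems 3.2 and 2.7. ∎

This schedule favors feasibility, and $\sum h_n$ diverges only logarithmically. Power laws give polynomial rates at both levels. Let $b,e>0$ and $0<\tau<1$. With positive constants satisfying $\bar\lambda\bar\beta<\mu$, set
$$\beta_n=\bar\beta n^b,\qquad\lambda_n=\bar\lambda n^{-b},\qquad\varepsilon_n=\bar\varepsilon n^{-e},\qquad t_n=1+\bar t(n+1)^\tau.$$
The limit $\Lambda:=\lim L^2\omega_n/\varepsilon_n$ equals $0$, $L^2\bar\lambda\bar t^2/\bar\varepsilon$ or $\infty$ according as $2\tau+e$ is less than, equal to or greater than $b$.

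**Corollary 4.4 (Power laws).** *Suppose $\Lambda\ne1$. The iterates converge strongly to $u^*$, for every instance satisfying Assumption 3 and every start, if and only if*
$$b+e\le1+\tau\quad\text{and}\quad\Lambda<1.$$
*In that case the averages $\tilde x_n=\sum_{k=n}^{2n}h_kx_k/\sum_{k=n}^{2n}h_k$ satisfy, for each $u\in\mathcal C\cap\operatorname{dom}g$,*
$$G_u(\tilde x_n)\le O(n^{-e}),\qquad\Psi(\tilde x_n)=o(n^{-b-e}).$$

*Proof.* We have $\Theta=0$, and $\sum h_n\varepsilon_n=\infty$ exactly when $b+e\le1+\tau$. The equivalence follows from Theorem 3.2 and Section 4.1.

For the rates, all sums run over $n\le k\le2n$, and $T_n=\sum h_k$. Note that $\varepsilon_nT_n\asymp n^{1+\tau-b-e}$ is bounded away from zero. The proof of Theorem 3.2 gives $E_k(u^*)\to0$ and $y_k\to u^*$, hence $R_k(u^*)=o(h_k\varepsilon_k)$. Summing (2.5) at $u^*$ yields $\sum h_kN_k=o(\varepsilon_nT_n)$. By convexity, $\Psi(\tilde x_n)=o(\varepsilon_n/\beta_n)$.

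For general $u$, the sequence $(E_k(u))$ is bounded and $R_k(u)=O(h_k\varepsilon_k)$. Summing (2.2) gives $\sum a_kG_u(x_k)\le O(\varepsilon_nT_n)$. The two conditions force $\tau\le1-2e$, so
$$|a_k-h_k|=O(h_kt_k/k)=O(h_k\varepsilon_k).$$
Also $\sum h_k|G_u(x_k)|\le\sum h_k(N_k+M)=O(T_n)$. We may therefore replace $a_k$ by $h_k$, and convexity finishes the proof. ∎

Recall that $\sup_uG_u$ is the usual gap function of (P). Under Hölderian growth, Assumption 3 holds when $b>(\rho-1)e$. For $b>e$, a suitable choice of $\tau$ and $\bar t$ exists exactly when
$$b+3e\le2,$$
whereas bounded inertia requires $b+e\le1$ by Lemma 4.2. On the boundary $b=2-3e$, $\tau=1-2e$, with $0<e<\frac12$, the two rates are $O(n^{-e})$ and $o(n^{-2+2e})$.

### 4.3 What the acceleration requires

We first show that the rate in Corollary 4.3 needs $(t_n)$ to be unbounded.

**Proposition 4.5.** *Suppose $(t_n)$, $(\lambda_n\beta_n)$ and $(\varepsilon_n)$ are bounded and $\sum\lambda_n=\infty$. For every $s>1$ there is an instance with Hölderian growth for which no orbit satisfies $\Psi(x_n)=O(n^{-s})$.*

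*Proof.* Choose $\rho\ge2$ with $s(\rho-1)/\rho>1$. On $\mathbb R$, take $g=\Psi_2=0$, $\mathsf D\equiv-1$, $\Psi_1(0)=0$ and
$$\Psi_1'(x)=\frac{\operatorname{sgn}(x)\min\{|x|,1\}^{\rho-1}}{(\rho-1)\mu}.$$
If $\Psi(x_n)=O(n^{-s})$, then $x_n$, $y_n$ and $z_n$ are $O(n^{-s/\rho})$. By (2.3),
$$z_{n+1}-z_n=h_n(1-\varepsilon_ny_n)-h_n\beta_n\Psi_1'(y_n).$$
The first term on the right sums to $+\infty$, and the second is absolutely summable. This contradicts $z_n\to0$. ∎

Next, the forward step must be taken at the extrapolated point. Cycles of the heavy-ball method with constant parameters are known [11, 12]. We use a hyperbolic cycle, which persists under vanishing perturbations.

**Proposition 4.6.** *Let $\alpha_n\to1$, $\lambda_n\varepsilon_n\to0$ and $\lambda_n\beta_n=q\mu$, with any $q>0$. There is a strongly convex $\Psi_1$ on $\mathbb R$, with $\frac1\mu$-Lipschitz derivative and $\min\Psi_1=0$, such that*
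$$x_{n+1}=y_n-\lambda_n\big(\beta_n\Psi_1'(x_n)+\varepsilon_nx_n\big)$$
*has, from every large starting index, an orbit with $\limsup\Psi_1(x_n)>0$.*

*Proof.* Choose an integer $J\ge2$ so large that $\phi=\pi/(2J)$ satisfies $\gamma:=2-2\cos\phi<q$. Let $0<\delta<\min\{\gamma,q-\gamma\}$, and put $c_n=\cos n\phi$.

Take a continuous piecewise linear function $\psi$, with slopes in $[-1,1]$, that vanishes at every $c_n$. Require slope $1$ near $\pm1$, slope $-1$ near $0$, and slope $0$ near the other points $c_n$. Define $\Psi_1$ by $\Psi_1(0)=0$ and $q\mu\Psi_1'(x)=\gamma x+\delta\psi(x)$. It has the stated properties.

The sequence $c=(c_n)$ solves $x_{n+1}=2x_n-x_{n-1}-q\mu\Psi_1'(x_n)$. The linearization along it is
$$(\mathcal L\xi)_n:=\xi_{n+1}-\big(2-\gamma-\delta\psi'(c_n)\big)\xi_n+\xi_{n-1}.$$
Between consecutive multiples of $J$, solutions of $\mathcal L\xi=0$ have the form $A\cos n\phi+B\sin n\phi$. Put $\delta'=\delta/\sin\phi$. At even multiples of $J$, the coefficient $B$ changes to $B-\delta'A$. At odd multiples, $A$ changes to $A-\delta'B$. The product of these two maps has determinant $1$ and trace $2+\delta'^2$. The monodromy over the period $4J$ is its square, which has no eigenvalue on the unit circle. Hence $\mathcal L$ is invertible on $\ell^\infty(\mathbb Z)$.

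Define $(\mathcal P\xi)_n=-(1-\alpha_n)(\xi_n-\xi_{n-1})-\lambda_n\varepsilon_n\xi_n$ for $n\ge N$, and $(\mathcal P\xi)_n=0$ otherwise. Then $\|\mathcal P\|\to0$ as $N\to\infty$. For large $N$, the sequence $\xi=(\mathcal L-\mathcal P)^{-1}\mathcal Pc$ exists, satisfies $\|\xi\|_\infty<\frac12$, and is so small that $\psi$ is affine between $c_n$ and $c_n+\xi_n$. Thus $x_n=c_n+\xi_n$ solves the recursion exactly for $n\ge N$, and $x_n\ge\frac12$ infinitely often. ∎

**Remark 4.1.** The penalties cannot be arbitrary monotone or cocoercive operators either. On $\mathbb C$, take $\mathsf A=\mathsf D=0$ and the penalty operator $s(1+i)\operatorname{Id}$, in the forward or the backward step. Let $\alpha_n\to1$, $\lambda_n\varepsilon_n\to0$ and $\lambda_n\beta_n=q\mu$. Then $x_{n+1}=(1-\zeta_n)y_n$ with $\zeta_n\to\zeta=sq\mu(1+i)+O(s^2)$. The limiting characteristic roots are the reciprocals of $1\pm\sqrt{-\zeta/(1-\zeta)}$. For small $s>0$, one lies outside the unit circle and one inside. The Poincaré–Perron theorem then gives an exponentially growing orbit.

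## 5 Conclusion

When $\mathsf A$ and the penalties are subdifferentials, the inertia in (IFBT) is limited by the comparison between $L^2\lambda_nt_n^2$ and $\varepsilon_n$, rather than by a fixed bound below one. This leaves room for Nesterov's coefficients, and gives the feasibility rate $o(n^{-2})$ together with strong convergence for a merely monotone $\mathsf D$.

Three points are not settled here: the equality case of the threshold, the optimality of $\chi(\Theta)$ for $\Theta>\frac12$ (that is, $3<a<5$ when $\beta_n$ grows quadratically), and operators $\mathsf A$ that are not subdifferentials.
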